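# Deep residual flows trained end to end recover every log-smooth target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for deep residual networks of fixed width usually require a small initial loss. We remove this requirement for variational inference. We consider planar normalizing flows, which are residual networks with one neuron per layer, and train all their weights jointly on the Kullback–Leibler divergence to a target. The only assumption on the target is that its log-density has a bounded Hessian, so it may be multimodal or heavy-tailed. We prove that the law of the output converges weakly to the target as the depth grows. Without regularization, this holds at most training times on a logarithmic scale, for random residual branches of size up to $1/\sqrt L$. The squared kernel Stein discrepancy is then $O(1/\log L)$ at depth $L$. With weight decay $\lambda$ towards the initialization, the squared discrepancy is $O(\lambda)$, up to a term vanishing with depth, at all late times and at every critical point below the initial loss.

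## 1 Introduction

Variational inference approximates a density $\pi=e^{-V}$ on $\mathbb R^d$ by minimizing $\mathrm{KL}(q_\theta\|\pi)$ over a parametric family. Rezende and Mohamed (2015) proposed to take for $q_\theta$ the law of the output $x_L$ of the residual network
$$
x_0\sim\nu,\qquad x_k=x_{k-1}+u_k\tanh(w_k^\top x_{k-1}+b_k),\qquad 1\le k\le L, \tag{1}
$$
called a *planar flow*. Their motivation was that a long enough flow should recover the target itself, which Gaussian or factorized families cannot do. It is now well understood that deep flows can *represent* general targets (Kong and Chaudhuri, 2020; Ruiz-Balet and Zuazua, 2024). To our knowledge, it has remained open whether gradient training *finds* such a representation.

There are reasons for doubt. The objective is non-convex, and trained variational models often miss modes of the target (Soletskyi et al., 2024). Global guarantees for gradient-based variational inference mostly concern location-scale families and log-concave targets, where the limit is the best member of the family (Domke et al., 2023; Kim et al., 2023). The theory of deep residual networks does not fill this gap. It assumes a small initial loss (Barboni et al., 2022, 2024; Marion et al., 2024), or assumes that the weights converge (Lu et al., 2020; Ding et al., 2022). Petit et al. (2026) describe a global theory for finite nonlinear networks, outside the lazy regime and away from a favorable basin, as still missing.

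We show that **depth alone suffices for end-to-end training to recover the target**. Below, $d_{\mathrm{BL}}$ is the bounded-Lipschitz distance, which metrizes weak convergence. The initialization, the gradient flow $\theta(t)$ and the kernel Stein discrepancy $D$ are defined in Section 2.

**Theorem 1.** *Let $\nu$ be the standard Gaussian and let $\pi=e^{-V}$ be a probability density, with $V$ of class $C^2$ and of bounded Hessian. Train all the weights of (1) by gradient flow, and stop at an independent time $\tau$ that is log-uniform on $[L^{3/5},L^{4/5}]$. Then, in probability as $L\to\infty$,*
$$
d_{\mathrm{BL}}(q_{\theta(\tau)},\pi)\to0\qquad\text{and}\qquad q_{\theta(\tau)}(A)\to\pi(A)\ \text{ for every Borel set }A .
$$
*Moreover, $D(q_{\theta(\tau)})^2=O_{\mathbb P}(1/\log L)$. If $\pi$ is sub-Gaussian, convergence also holds in the Wasserstein distance $W_p$ for $1\le p<2$.*

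No log-concavity or functional inequality is assumed, and the initial loss may be arbitrarily large. The convergence on Borel sets means that **every mode receives its correct mass** in the limit.

**Scope of the result.** The conclusion concerns the law of the samples. We do not prove that the Kullback–Leibler divergence tends to zero, since weak convergence allows fine oscillations of the density. The rate in $D$ is slow, and we give no rate in $d_{\mathrm{BL}}$. The theorem therefore rules out mode collapse that persists at all depths and training times, but it is compatible with mode collapse at practical budgets.

We study training with and without regularization, by two different arguments.

**Training without regularization.** Suppose that appending a small layer to the network would decrease the loss. If the last $m$ layers compose to a map close to the identity, each of them can play the role of this extra layer, so the squared norm of the gradient is of order at least $m$. Bounding every layer's gradient through the product of nearby Jacobians is the standard technique for linear residual networks (Zou et al., 2020; Marion and Chizat, 2024). There it is applied to the whole network, which requires the weights to move little and hence the initial loss to be small. We apply it only to **a window of final layers that shrinks during training**, of length about $L/t$ at time $t$. The Jacobian of the other layers may become arbitrarily ill-conditioned.

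The closest earlier work is that of Gassiat and Suciu (2024). They observe that a gradient lower bound may decay like the inverse of the norm of the parameters and still give global convergence. They prove such bounds for steering a point in elliptic and step-2 nilpotent control systems. We use the same borderline decay, but our state is a probability measure and no Łojasiewicz inequality is available. We replace it by an integrated estimate, obtained from Hardy's inequality, and a compactness argument.

**Training with weight decay.** At a critical point, the penalty forces the gradient of the loss to be small on average over the layers. To pass from this average to the last layer, we prove that **the layers are balanced**: a layerwise Stein discrepancy is nearly constant across depth. This is a discrete, random-feature version of the conservation of energy along geodesics of diffeomorphisms (Miller et al., 2006), which Owhadi (2023) used to describe minimizers of regularized residual networks.

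**Organization of the paper.** Section 2 introduces the model. Section 3 bounds the Stein discrepancy in terms of the gradient. Sections 4 and 5 analyze training without and with weight decay. Proofs and further references are in the Appendix.

## 2 Setting

**Model.** Let $\sigma=\tanh$. For $\omega=(w,b)\in\mathbb R^{d+1}$, write $\sigma_\omega(x)=\sigma(w^\top x+b)$. The parameters are $\theta=(\theta_1,\dots,\theta_L)$ with $\theta_k=(u_k,\omega_k)$, and $q_\theta$ is the law of $x_L$ in (1). Two assumptions hold throughout.

- $(A_1)$ The target $\pi=e^{-V}$ is a probability density, $V$ is $C^2$, and $\|\nabla^2V\|_{\mathrm{op}}\le\beta$. The base law $\nu$ has a density with finite entropy and finite moments of all orders.
- $(A_2)$ At initialization, $\omega_k^0$ follows the uniform law $\rho$ on the unit ball of $\mathbb R^{d+1}$, and $u_k^0=s\,\xi_k/\sqrt L$. Here $s\ge0$ is fixed, $\mathbb E\xi_k=0$ and $|\xi_k|\le1$. All these variables are independent.

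By $(A_1)$, $K_0:=\mathrm{KL}(\nu\|\pi)$ is finite. The choice $s=0$ initializes the network at the identity, while $s>0$ is the diffusive scaling. We take $L\ge\max(2,64s^2)$ and work in the ball
$$
\mathcal U=\{\theta:\|\theta-\theta^0\|\le1/8\}.
$$
This is not a lazy regime, since a move inside $\mathcal U$ can change the output by an amount of order $\sqrt L$.

On $\mathcal U$ we have $|u_k|\le1/4$ and $|\omega_k|\le2$. Each layer is then the identity plus a contraction, hence a diffeomorphism. Its Jacobian determinant is $J_k=1+u_k^\top\nabla\sigma_{\omega_k}(x_{k-1})\ge1/2$. The risk is
$$
R(\theta):=\mathrm{KL}(q_\theta\|\pi)=\mathbb E\,\ell(\theta,x_0),\qquad \ell(\theta,x_0)=\log\nu(x_0)+V(x_L)-\sum_{k=1}^L\log J_k .
$$
It is nonnegative, and it is $C^2$ on $\mathcal U$ by dominated convergence.

**Gradient flow.** All parameters follow
$$
\frac{d\theta}{dt}=-\frac1L\nabla R(\theta),\qquad\theta(0)=\theta^0. \tag{2}
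$$
The factor $1/L$ only fixes the unit of time. We will show that the trajectory stays in $\mathcal U$ over the horizons considered. The chain rule gives
$$
g_k:=\nabla_{u_k}R=\mathbb E\Big[\sigma_{\omega_k}(x_{k-1})\,p_k-\frac{\nabla\sigma_{\omega_k}(x_{k-1})}{J_k}\Big], \tag{3}
$$
where the backward variables satisfy $p_L=\nabla V(x_L)$ and
$$
p_{k-1}=p_k+(u_k^\top p_k)\nabla\sigma_{\omega_k}(x_{k-1})-\frac{\nabla^2\sigma_{\omega_k}(x_{k-1})\,u_k}{J_k}. \tag{4}
$$

**Stein discrepancy.** For a law $q$ with $\mathbb E_q|\nabla V|<\infty$, let
$$
G_q(\omega)=\mathbb E_{q}\big[\sigma_\omega\nabla V-\nabla\sigma_\omega\big],\qquad D(q)^2=\int|G_q(\omega)|^2\,d\rho(\omega).
$$
By (3), $G_{q_\theta}(\omega)$ is the gradient that an additional last layer with parameters $(0,\omega)$ would receive. The quantity $D$ is the kernel Stein discrepancy (Liu et al., 2016; Chwialkowski et al., 2016) for the kernel $\int\sigma_\omega(x)\sigma_\omega(y)\,d\rho(\omega)$.

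**Notations.** We use $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for the Euclidean norm on the full parameter space. Derivatives of $\sigma_\omega$ are taken in $x$. The functions $|\sigma|$, $|\sigma'|$ and $|\sigma''|$ are at most $1$. The value of $C$ may change from line to line.

## 3 Estimates of the Stein discrepancy

We first record two properties of laws with bounded risk.

**Lemma 1.** *For every law $q$, $\;\mathbb E_q|\nabla V|^2\le4\beta\,(\mathrm{KL}(q\|\pi)+d)$.*

**Lemma 2.** *Suppose that $\sup_n\mathrm{KL}(q_n\|\pi)<\infty$ and $D(q_n)\to0$. Then $\mathbb E_{q_n}f\to\mathbb E_\pi f$ for every measurable $f$ such that $\mathbb E_\pi e^{c|f|}<\infty$ for all $c>0$.*

A Stein discrepancy can vanish along a sequence that escapes to infinity (Gorham and Mackey, 2017). The bound on the risk excludes this, and it holds automatically along gradient flow.

The next result compares $D$ with the gradient. It holds on an event $\mathcal E$ of probability at least $1-1/L$, defined in Lemma 4, on which the initial inner weights are well spread over every block of consecutive layers.

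**Theorem 2.** *There is $C$ depending only on $d$ such that the following holds on $\mathcal E$. Let $\theta\in\mathcal U$ satisfy $R(\theta)\le K$, and set*
$$
r=\|\theta-\theta^0\|,\qquad B=5+2\sqrt{\beta(K+d)}.
$$
*Then, for every $m\in\{1,\dots,L\}$,*
$$
D(q_\theta)^2\le\frac{3\|\nabla R(\theta)\|^2}{m}+216B^2\Big(mr^2+\frac{s^2m^2}{L}\Big)+CB^2\Big(\sqrt r+\sqrt{\frac{\log L}{m}}\Big).
$$

The proof compares $g_k$ with $G_{q_\theta}(\omega_k^0)$ in the last $m$ layers. The first term controls the average gradient in this window, and the second measures how far the window is from the identity. The third accounts for the motion and the finite number of the inner weights. The first $L-m$ layers affect the comparison only through the bound $K$ on the risk.

## 4 Analysis of gradient flow without regularization

The initial risk is bounded uniformly in depth.

**Lemma 3.** *The expectation of $R(\theta^0)$ over the initialization is at most $K_0+(1+\beta/2)s^2$.*

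Our main estimate follows by applying Theorem 2 with $m\approx L/(20Bt)$.

**Theorem 3.** *Fix $K>0$ and let $B$ be as in Theorem 2. There is $C$ depending only on $(d,\beta,K,s)$ such that the following holds for $L\ge C$, on the event $\mathcal E\cap\{R(\theta^0)\le K\}$. The flow (2) exists up to time $L^{4/5}$ and stays within distance $1/16$ of $\theta^0$. For all $1\le t_0\le t_1\le L^{4/5}$,*
$$
\int_{t_0}^{t_1}D(q_{\theta(t)})^2\,\frac{dt}t\le150\,BK+\frac{2s^2L}{t_0^2}+CL^{-1/20}.
$$

The usual energy bound $r(t)^2\le Kt/L$ only shows that the term $mr^2$ is bounded, which is not enough. Hardy's inequality shows that its integral against $dt/t$ is also bounded, so that it is small at most scales of time.

Theorem 1 follows from Theorem 3 and Lemmas 2 and 3. For the identity initialization, taking $t_0=1$ and $K=K_0$ gives a training time that does not depend on depth.

**Corollary 1.** *Let $s=0$ and $K=K_0$. For $L\ge C$ and $1<T\le L^{4/5}$, with probability at least $1-1/L$,*
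$$
\frac1{\log T}\int_1^TD(q_{\theta(t)})^2\,\frac{dt}t\le\frac{150\,BK_0+CL^{-1/20}}{\log T}.
$$

In practice, flows are trained by stochastic gradient descent with fresh samples $z_n\sim\nu$:
$$
\theta^{n+1}=\theta^n-\frac\eta L\nabla_\theta\ell(\theta^n,z_n).
$$
The result carries over for small steps, although we give no useful bound on the step size.

**Corollary 2.** *There are $\eta_L>0$ such that, for any step sizes $\eta\le\eta_L$, Theorem 1 holds with $\theta^{\lfloor\tau/\eta\rfloor}$ in place of $\theta(\tau)$.*

## 5 Analysis of gradient flow with weight decay

Theorem 3 leaves room for exceptional times. A small penalty removes them at the end of training. In this section $s=0$, and
$$
R_\lambda(\theta)=R(\theta)+\frac{\lambda L}2\|\theta-\theta^0\|^2,\qquad\frac{d\theta}{dt}=-\frac1L\nabla R_\lambda(\theta),\qquad\theta(0)=\theta^0. \tag{5}
$$
The penalty is ordinary weight decay on the $u_k$, and it pulls the inner weights towards their initial values. Note that $R_\lambda(\theta^0)=K_0$.

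**Theorem 4.** *Let $\lambda>0$. There is $C$ depending only on $(\lambda,\nu,V)$ such that the following holds on $\mathcal E$ for $L\ge C$. The flow (5) exists for all times. Let $\theta$ be either a point of its trajectory, or a critical point of $R_\lambda$ in $\mathcal U$ with $R_\lambda(\theta)\le K_0$. Then*
$$
D(q_\theta)^2\le2\lambda K_0+C\big(\delta(\theta)+L^{-1/4}\big),\qquad\text{where }\ \delta(\theta)=\frac{\|\nabla R_\lambda(\theta)\|}{\sqrt L}.
$$
*Furthermore, $\int_0^\infty\delta(\theta(t))^2dt\le K_0$ and $\delta(\theta(t))\to0$.*

The leading term is linear in $\lambda$, but the constant $C$ from our proof is exponential in $\lambda^{-1/2}$.

The proof introduces the discrepancy $D_k$ seen by a layer inserted at position $k$, so that $D_L=D(q_\theta)$. At a critical point, the increment $D_k^2-D_{k-1}^2$ is a one-sample estimate of an antisymmetric bilinear form evaluated on two equal arguments. These increments therefore average out. Each $D_k^2$ is then close to their mean over $k$, which the penalty controls.

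Since $R\le R_\lambda\le K_0$ at all the points considered, Lemma 2 turns Theorem 4 into a statement about the samples.

**Corollary 3.** *Let $\varepsilon>0$. For every small enough $\lambda>0$ and every large enough $L$ (depending on $\lambda$), with probability at least $1-1/L$, the flow (5) satisfies*
$$
\limsup_{t\to\infty}\,d_{\mathrm{BL}}(q_{\theta(t)},\pi)\le\varepsilon .
$$
*On the same event, $d_{\mathrm{BL}}(q_\theta,\pi)\le\varepsilon$ for every critical point $\theta\in\mathcal U$ of $R_\lambda$ with $R_\lambda(\theta)\le K_0$.*

## 6 Conclusion

Deep planar flows trained end to end recover any log-smooth target in the weak sense, with no smallness condition on the initial loss. Two questions remain. The first is whether the logarithmic rate of Theorem 3 can be improved. The second is whether the risk itself tends to zero. This matters for maximum-likelihood training, where $\nu$ is the data law and $\pi$ is Gaussian. Theorems 3 and 4 then show that the latent codes become Gaussian, but this alone does not control the generated samples.

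# Appendix

**Organization of the Appendix.** Appendix A gives a concentration lemma and two perturbation lemmas. Appendix B proves the results of the main text, and Appendix C discusses further related work.

## A Technical lemmas

Say that a function $f$ on the unit ball of $\mathbb R^{d+1}$ has *type $(n,c)$* if
$$
f=\int\mathbf 1_{S_\alpha}\,d\mu(\alpha),
$$
where each $S_\alpha$ is an intersection of at most $n$ open half-spaces and $\mu$ is a signed measure of total variation at most $c$. Such a function is bounded by $c$. A product of functions of types $(n,c)$ and $(n',c')$ has type $(n+n',cc')$. Integrating functions of type $(n,c)$ against a measure of total variation $c'$ gives type $(n,cc')$.

If $\varphi'$ is integrable, then $\varphi(v^\top\omega)=\varphi(-\infty)+\int\mathbf 1\{v^\top\omega>y\}\varphi'(y)\,dy$. Hence, as functions of $\omega$,
$$
\sigma(w^\top x+b),\quad\sigma'(w^\top x+b),\quad\sigma''(w^\top x+b),\quad w_j\qquad\text{have type }(1,C), \tag{6}
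$$
where $C$ is an absolute constant and in particular does not depend on $x$. For the coordinate $w_j$, take for $\varphi$ the identity clipped to $[-1,1]$.

**Lemma 4.** *There are $C$ depending only on $d$ and an event $\mathcal E$ of probability at least $1-1/L$ on which the following holds. For every set $I$ of $m$ consecutive layers and every $f$ of type $(5,c)$,*
$$
\Big|\frac1m\sum_{k\in I}f(\omega_k^0)-\int f\,d\rho\Big|\le Cc\sqrt{\frac{\log L}m}.
$$

*Proof.* By linearity, it suffices to treat indicators of intersections of at most five half-spaces. Half-spaces of $\mathbb R^{d+1}$ have VC dimension $d+2$, so this class has shatter coefficient at most $(m+1)^{5(d+2)}$. Fix $I$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the largest deviation over the class exceeds $y$ with probability at most
$$
8(m+1)^{5(d+2)}e^{-my^2/32}.
$$
Take $y=C\sqrt{\log L/m}$ and sum over the at most $L^2$ choices of $I$. ∎

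The bound is uniform in $f$, so it applies to functions that depend on the initialization and on training.

**Lemma 5.** *Let $\theta\in\mathcal U$, $1\le k\le L$ and $a\ge\sum_{j\ge k}|u_j|$. Then*
$$
|x_L-x_{k-1}|\le a,\qquad|p_k-p_L|\le(e^{2a}-1)(|p_L|+4).
$$
*If moreover $a\le1/2$, then $|g_k-G_{q_\theta}(\omega_k)|\le6a\,(\mathbb E_{q_\theta}|\nabla V|+5)$.*

*Proof.* The first bound holds because $|\sigma|\le1$. On $\mathcal U$ we have $|\nabla\sigma_{\omega_j}|\le2$, $\|\nabla^2\sigma_{\omega_j}\|_{\mathrm{op}}\le4$ and $J_j\ge1/2$. Thus (4) gives
$$
|p_{j-1}-p_j|\le2|u_j|(|p_j|+4).
$$
Let $y_j=|p_j-p_L|+|p_L|+4$. Then $y_{j-1}\le(1+2|u_j|)y_j$, so $y_k\le e^{2a}y_L$. This is the second bound.

If $a\le1/2$, then $e^{2a}-1\le4a$, and
$$
|\sigma_{\omega_k}(x_{k-1})p_k-\sigma_{\omega_k}(x_L)p_L|\le4a(|p_L|+4)+2a|p_L| .
$$
Since $|1/J_k-1|\le4|u_k|\le4a$, we also have
$$
|\nabla\sigma_{\omega_k}(x_{k-1})/J_k-\nabla\sigma_{\omega_k}(x_L)|\le8a+4a .
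$$
The two bounds add up to $a(6|p_L|+28)$. We conclude by taking expectations in (3). ∎

The next lemma controls the motion of the inner weights without any moment bound on $x$ under $q$.

**Lemma 6.** *There is $C$ depending only on $d$ such that the following holds on $\mathcal E$. Let $\theta\in\mathcal U$, $r=\|\theta-\theta^0\|$, and let $I$ be a set of $m$ consecutive layers. For every law $q$ with $\mathbb E_q|\nabla V|^2<\infty$,*
$$
\frac1m\sum_{k\in I}|G_q(\omega_k)-G_q(\omega_k^0)|^2\le C\big(1+\mathbb E_q|\nabla V|^2\big)\Big(\sqrt r+\sqrt{\frac{\log L}m}\Big).
$$

*Proof.* We may assume $r>0$. For $x\in\mathbb R^d$ and $\varphi\in\{\sigma,\sigma'\}$, let $\bar x=(x,1)$ and
$$
\Delta_k^\varphi(x)=|\varphi(\omega_k^\top\bar x)-\varphi(\omega_k^{0\top}\bar x)|\le2 .
$$
Since $\sigma'(y)\le1/(1+y^2)$ and $|\sigma''|\le2\sigma'$, both choices of $\varphi$ satisfy $|\varphi'(y)|\le1/|y|$.

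Suppose that $|\omega_k^{0\top}\bar x|\ge\sqrt r\,|\bar x|$. The two arguments of $\varphi$ differ by at most $r|\bar x|\le\sqrt r\,|\bar x|/2$. Every point between them therefore has absolute value at least $\sqrt r\,|\bar x|/2$, which gives $\Delta_k^\varphi(x)\le2\sqrt r$.

For the remaining indices, $\omega_k^0$ lies in a slab of width $2\sqrt r$. This slab is an intersection of two half-spaces and has $\rho$-measure at most $C\sqrt r$. By Lemma 4,
$$
\sup_x\frac1m\sum_{k\in I}\Delta_k^\varphi(x)^2\le C\Big(\sqrt r+\sqrt{\frac{\log L}m}\Big).
$$
Finally, the definition of $G_q$ and the Cauchy–Schwarz inequality give
$$
|G_q(\omega_k)-G_q(\omega_k^0)|^2\le3\,\mathbb E_q|\nabla V|^2\;\mathbb E_q(\Delta_k^\sigma)^2+3\,\mathbb E_q(\Delta_k^{\sigma'})^2+3r^2 .
$$
Averaging over $k\in I$ proves the claim. ∎

## B Proofs

We use the Donsker–Varadhan inequality $\mathbb E_qf\le\mathrm{KL}(q\|\pi)+\log\mathbb E_\pi e^f$.

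### B.1 Proof of Lemma 1

The score of a log-smooth density is known to be sub-Gaussian (see Altschuler and Chewi, 2023), and we recall the argument. For $v\in\mathbb R^d$,
$$
V(x-v)\le V(x)-v^\top\nabla V(x)+\beta|v|^2/2 .
$$
Exponentiating and integrating in $x$ gives $\mathbb E_\pi e^{v^\top\nabla V}\le e^{\beta|v|^2/2}$. Averaging over $v\sim\mathcal N(0,I/(2\beta))$ yields
$$
\mathbb E_\pi e^{|\nabla V|^2/(4\beta)}\le2^{d/2}. \tag{7}
$$
The lemma follows from the Donsker–Varadhan inequality. ∎

### B.2 Proof of Lemma 2

**Compactness.** Let $K$ bound the divergences. The densities $dq_n/d\pi$ are uniformly integrable in $L^1(\pi)$. By the Dunford–Pettis theorem, every subsequence has a further subsequence along which $\mathbb E_{q_n}f\to\mathbb E_qf$ for all bounded measurable $f$, where $q$ is some probability density.

If $f$ has all exponential moments under $\pi$, then for all $c,y>0$,
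$$
\mathbb E_{q_n}\big[|f|\mathbf 1_{|f|>y}\big]\le\frac1c\Big(K+\log\mathbb E_\pi e^{c|f|\mathbf 1_{|f|>y}}\Big).
$$
The right-hand side tends to $K/c$ as $y\to\infty$, and $c$ is arbitrary. Hence $f\in L^1(q)$ and $\mathbb E_{q_n}f\to\mathbb E_qf$ along the subsequence. It remains to show that $q=\pi$.

**Identification of the limit.** By (7), the convergence above applies to the coordinates of $\sigma_\omega\nabla V-\nabla\sigma_\omega$, and $\nabla V\in L^1(q)$. Thus $G_{q_n}\to G_q$ pointwise, and Fatou's lemma gives $D(q)=0$. By continuity, $G_q$ vanishes on the unit ball.

Fix $w$ with $|w|<1$. The functions $\sigma$ and $\sigma'$ are holomorphic and bounded on the strip $|\operatorname{Im}b|<1$, so $b\mapsto G_q(w,b)$ is holomorphic there. It vanishes on an interval, hence on all of $\mathbb R$. Differentiating in $b$ gives
$$
\mathbb E_q\big[\sigma'(w^\top x+b)\nabla V(x)-\sigma''(w^\top x+b)\,w\big]=0\qquad\text{for all }b\in\mathbb R .
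$$
Since $\sigma'$ and $\sigma''$ are integrable, we can take the Fourier transform in $b$:
$$
\widehat{\sigma'}(y)\;\mathbb E_q\big[(\nabla V(x)-iyw)\,e^{iyw^\top x}\big]=0\qquad\text{for all }y\in\mathbb R .
$$
The function $\widehat{\sigma'}$ is analytic and nonzero at $0$, so its zeros are isolated. The expectation is continuous in $y$ and therefore vanishes for all $y$.

As $yw$ ranges over $\mathbb R^d$, this says that the tempered distribution $q\nabla V+\nabla q$ has zero Fourier transform. Hence $\nabla q=-q\nabla V\in L^1$, and $\nabla(e^Vq)=0$. Since $q$ is a probability density, $q=\pi$. ∎

### B.3 Proof of Theorem 2

Write $G=G_{q_\theta}$ and $D=D(q_\theta)$. By Lemma 1, $(\mathbb E_{q_\theta}|\nabla V|^2)^{1/2}+5\le B$. In particular, $D\le B$. Let $I=\{L-m+1,\dots,L\}$ and $a=\sum_{k\in I}|u_k|$. By $(A_2)$ and the Cauchy–Schwarz inequality, $a\le\sqrt m\,r+sm/\sqrt L$. Therefore
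$$
108B^2a^2\le216B^2\big(mr^2+s^2m^2/L\big). \tag{8}
$$
If $a>1/2$, the left-hand side exceeds $D^2$ and the theorem holds. Assume now that $a\le1/2$.

By (6), each coordinate of $G$ has type $(2,CB)$, so $|G|^2$ has type $(4,CB^2)$. Lemma 4 gives
$$
D^2\le\frac1m\sum_{k\in I}|G(\omega_k^0)|^2+CB^2\sqrt{\frac{\log L}m}.
$$
For $k\in I$,
$$
|G(\omega_k^0)|^2\le3|g_k|^2+3|g_k-G(\omega_k)|^2+3|G(\omega_k)-G(\omega_k^0)|^2 .
$$
The first terms sum to at most $3\|\nabla R\|^2$. Each second term is at most $108B^2a^2$ by Lemma 5, and we apply (8). The average of the third terms is bounded by Lemma 6. ∎

### B.4 Proof of Lemma 3

Here expectations are over both $x_0$ and the initialization. The vector $u_k^0$ is centered, is independent of $(x_{k-1},\omega_k^0)$, and has norm at most $s/\sqrt L$. By smoothness of $V$,
$$
\mathbb EV(x_k)\le\mathbb EV(x_{k-1})+\frac{\beta s^2}{2L}.
$$
Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we also have $\mathbb E[-\log J_k]\le s^2/L$. Summing over $k$ gives the result. ∎

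### B.5 Proof of Theorem 3

**Energy bound.** Let $\gamma(t)=\|\nabla R(\theta(t))\|/\sqrt L$, $\Gamma(t)=\int_0^t\gamma$ and $r(t)=\|\theta(t)-\theta^0\|$. While the flow is in $\mathcal U$, we have $dR/dt=-\gamma^2$. Since $R\ge0$,
$$
R(\theta(t))\le K,\qquad\int_0^t\gamma^2\le K,\qquad L\,r(t)^2\le\Gamma(t)^2\le Kt .
$$
Take $L$ such that $L^{1/5}\ge\max(256K,20B)$. Then $r(t)\le1/16$ for $t\le L^{4/5}$, so the flow does not leave $\mathcal U$ before that time.

**Choice of the window.** For $1\le t\le L^{4/5}$, let $m=\lceil L/(20Bt)\rceil$. Since $L/(20Bt)\ge1$,
$$
\frac L{20Bt}\le m\le\frac L{10Bt}\le L .
$$
Applying Theorem 2 and dividing by $t$, we obtain
$$
\frac{D(q_{\theta(t)})^2}t\le60B\,\gamma(t)^2+22B\,\frac{\Gamma(t)^2}{t^2}+\frac{3s^2L}{t^3}+\frac Ct\bigg(\Big(\frac tL\Big)^{1/4}+\Big(\frac{t\log L}L\Big)^{1/2}\bigg).
$$

**Integration.** Hardy's inequality states that
$$
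\int_0^{t_1}\frac{\Gamma(t)^2}{t^2}\,dt\le4\int_0^{t_1}\gamma(t)^2dt .
$$
The first two terms thus integrate to at most $(60+88)BK\le150BK$. The third integrates to at most $2s^2L/t_0^2$. Since $t_1/L\le L^{-1/5}$, the last integrates to at most $C(L^{-1/20}+L^{-1/10}\sqrt{\log L})\le CL^{-1/20}$. ∎

### B.6 Proof of Theorem 1

Fix $\alpha>0$. By Lemma 3 and Markov's inequality, there is $K$ independent of $L$ such that $R(\theta^0)\le K$ with probability at least $1-\alpha$. The time $\tau$ has density $5/(t\log L)$ on $[L^{3/5},L^{4/5}]$. On $\mathcal E\cap\{R(\theta^0)\le K\}$ and for large $L$, Theorem 3 gives
$$
\mathbb E_\tau D(q_{\theta(\tau)})^2\le\frac{750BK+1}{\log L}.
$$
We apply Markov's inequality again. With probability at least $1-2\alpha-1/L$, the point $\theta(\tau)$ is well defined and
$$
R(\theta(\tau))\le K,\qquad D(q_{\theta(\tau)})^2\le\frac{750BK+1}{\alpha\log L}. \tag{9}
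$$
This proves the rate.

By Lemma 2 and an argument by contradiction, for each $\varepsilon>0$ there is $\varepsilon'>0$ such that $\mathrm{KL}(q\|\pi)\le K$ and $D(q)\le\varepsilon'$ imply $d_{\mathrm{BL}}(q,\pi)\le\varepsilon$. The same holds with $|q(A)-\pi(A)|$ in place of $d_{\mathrm{BL}}$, for a fixed Borel set $A$. It also holds with $W_p$ if $\pi$ is sub-Gaussian and $p<2$. Indeed, Lemma 2 then applies to $f(x)=|x|^p$, and weak convergence together with convergence of $p$-th moments gives convergence in $W_p$. Since $\alpha$ is arbitrary, (9) proves the theorem. ∎

### B.7 Proof of Corollary 2

Fix $L$. On the compact convex set $\{\theta:|u_k|\le1/4,\ |\omega_k|\le2\text{ for all }k\}$, which contains $\mathcal U$, the gradient $\nabla R$ is Lipschitz and $\mathbb E\|\nabla_\theta\ell\|^2$ is bounded. The functions $R$ and $\theta\mapsto D(q_\theta)^2$ are uniformly continuous there.

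Consider any initialization whose gradient flow stays within $1/16$ of $\theta^0$ up to time $L^{4/5}$, and stop the iterates when they first leave $\mathcal U$. Over $L^{4/5}/\eta$ steps, the accumulated noise $\frac\eta L\sum_n(\nabla_\theta\ell(\theta^n,z_n)-\nabla R(\theta^n))$ is a martingale with second moment $O(\eta)$. By Doob's inequality and the discrete Grönwall lemma, $\max_n\|\theta^n-\theta(n\eta)\|\to0$ in probability as $\eta\to0$, where the maximum runs up to the stopping time. This convergence is uniform over such initializations. In particular, the probability of leaving $\mathcal U$ tends to zero.

We can therefore choose $\eta_L$ so that, for $\eta\le\eta_L$ and with conditional probability at least $1-1/L$, the values of $R$ and $D^2$ at $\theta^{\lfloor\tau/\eta\rfloor}$ and at $\theta(\tau)$ differ by at most $1/L$. Then (9) holds for the iterate up to additive errors $1/L$, and the rest of Section B.6 applies with $K+1$ in place of $K$. ∎

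### B.8 Proof of Theorem 4

In this proof, $C$ and $O(\cdot)$ depend only on $(\lambda,\nu,V)$. Estimates on functions of $\omega$ are uniform over the unit ball.

**A priori bounds.** Let $\mathcal S=\{\theta\in\mathcal U:R_\lambda(\theta)\le K_0\}$. Since $R\ge0$ and $u_k^0=0$, every $\theta\in\mathcal S$ satisfies
$$
\|\theta-\theta^0\|^2\le\frac{2K_0}{\lambda L},\qquad\sum_k|u_k|\le\sqrt{2K_0/\lambda}. \tag{10}
$$
For large $L$, the set $\mathcal S$ is thus a compact subset of the interior of $\mathcal U$. As $dR_\lambda/dt=-\delta^2$, the flow stays in $\mathcal S$ for all times and $\int_0^\infty\delta^2\le K_0$. The map $t\mapsto\delta(\theta(t))^2$ is uniformly continuous, so it tends to zero.

By (10), Lemma 5 and the linear growth of $\nabla V$, we have $|x_k|+|p_k|\le C(1+|x_0|)$ on $\mathcal S$. The gradient $\nabla_{\theta_k}R$ is the expectation of $(\partial_{\theta_k}x_k)^\top p_k-\nabla_{\theta_k}\log J_k$. Both derivatives in this expression are $O(1+|x_0|)$, so $|\nabla_{\theta_k}R|\le C$.

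At a critical point, $\lambda L(\theta_k-\theta_k^0)=-\nabla_{\theta_k}R$. Along the flow,
$$
\frac d{dt}(\theta_k-\theta_k^0)=-\lambda(\theta_k-\theta_k^0)-\frac1L\nabla_{\theta_k}R .
$$
In both cases,
$$
|u_k|+|\omega_k-\omega_k^0|\le C/L . \tag{11}
$$
It follows that $J_k=1+O(1/L)$, $|x_k-x_{k-1}|\le C/L$ and $|p_k-p_{k-1}|\le C(1+|x_0|)/L$. Moreover, replacing $(\omega_k,x_{k-1})$ by $(\omega_k^0,x_k)$ changes each of $\sigma_\omega(x)$, $\nabla\sigma_\omega(x)$ and $\nabla^2\sigma_\omega(x)$ by at most $C(1+|x_0|)/L$.

**Layerwise discrepancies.** For $1\le k\le L$, let
$$
G_k(\omega)=\mathbb E\big[\sigma_\omega(x_k)p_k-\nabla\sigma_\omega(x_k)\big],\qquad D_k^2=\int|G_k|^2d\rho .
$$
Then $|G_k|\le C$ and $D_L=D(q_\theta)$. By (3), $g_k=G_k(\omega_k^0)+O(1/L)$. Set $\varepsilon_k=|\nabla_{u_k}R_\lambda|+1/L$. Since $\nabla_{u_k}R_\lambda=g_k+\lambda Lu_k$,
$$
\lambda Lu_k=-G_k(\omega_k^0)+O(\varepsilon_k),\qquad\frac1L\sum_k\varepsilon_k\le\delta+\frac1L . \tag{12}
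$$

**An antisymmetry.** Define the $d\times d$ matrices
$$
N_k(\omega)=p_k\nabla\sigma_\omega(x_k)^\top-\nabla^2\sigma_\omega(x_k),\qquad\Psi_k(\omega,\omega')=\mathbb E\big[\sigma_{\omega'}(x_k)N_k(\omega)-\sigma_\omega(x_k)N_k(\omega')^\top\big].
$$
They satisfy $\Psi_k(\omega',\omega)^\top=-\Psi_k(\omega,\omega')$. By (1), (4) and (11), up to errors $O((1+|x_0|)^2/L^2)$,
$$
x_k-x_{k-1}=\sigma_{\omega_k^0}(x_k)\,u_k,\qquad p_k-p_{k-1}=-N_k(\omega_k^0)^\top u_k .
$$
At $(x_k,p_k)$, the map $(x,p)\mapsto\sigma_\omega(x)p-\nabla\sigma_\omega(x)$ has derivative $N_k(\omega)$ in $x$ and $\sigma_\omega(x_k)I$ in $p$. A Taylor expansion therefore gives, for $k\ge2$,
$$
G_k(\omega)-G_{k-1}(\omega)=\Psi_k(\omega,\omega_k^0)\,u_k+O(1/L^2).
$$
We take the scalar product with $G_k+G_{k-1}=2G_k+O(1/L)$, integrate in $\omega$, and use (12). This yields
$$
D_k^2-D_{k-1}^2=-\frac2{\lambda L}F_k(\omega_k^0)+O\Big(\frac{\varepsilon_k}L\Big), \tag{13}
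$$
where
$$
F_k(\omega')=\int G_k(\omega)^\top\Psi_k(\omega,\omega')\,G_k(\omega')\,d\rho(\omega).
$$
The integrand changes sign when $\omega$ and $\omega'$ are exchanged. Hence $\int F_k\,d\rho=0$.

**Averaging over layers.** Let $f_k$ denote either $F_k$ or $|G_k|^2-D_k^2$. By (6), the coordinates of $G_k$ have type $(2,C)$, and the entries of $\Psi_k(\omega,\cdot)$ have type $(3,C)$. Thus $f_k$ has type $(5,C)$. It has mean zero under $\rho$, and the a priori bounds give $|f_k-f_{k-1}|\le C/L$.

Let $I$ be any set of consecutive layers. Split it into blocks of length $m=\lceil L^{2/3}\rceil$ and a remainder of fewer than $m$ layers. In each block, replace $f_k$ by the function of the first layer of the block, at a cost $Cm/L$ per layer, and apply Lemma 4. The remainder contributes at most $Cm$ to the sum. We obtain
$$
\frac1L\Big|\sum_{k\in I}f_k(\omega_k^0)\Big|\le C\Big(\frac mL+\sqrt{\frac{\log L}m}\Big)\le CL^{-1/4}. \tag{14}
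$$

**Conclusion.** Let $\kappa=\delta+L^{-1/4}$. Summing (13) and using (12) and (14), we find that the layers are balanced:
$$
D_k^2=D_L^2+O(\kappa)\qquad\text{for all }1\le k\le L .
$$
We average this over $k$, apply (14) to $|G_k|^2-D_k^2$, and use (12) together with the boundedness of $G_k$ and $Lu_k$:
$$
D_L^2=\frac1L\sum_kD_k^2+O(\kappa)=\frac1L\sum_k|G_k(\omega_k^0)|^2+O(\kappa)=\lambda^2L\sum_k|u_k|^2+O(\kappa).
$$
By (10), $\lambda^2L\sum_k|u_k|^2\le2\lambda K_0$, which proves the theorem. ∎

## C Additional related work

**Flows built one layer at a time.** Stein variational gradient descent (Liu and Wang, 2016) composes small steps along the Stein direction. Its mean-field version converges weakly (Lu et al., 2019), with a polynomial rate in Stein discrepancy (Korba et al., 2020). Cheng et al. (2024) analyze flows whose blocks are trained in sequence, assuming that each block approximately solves a proximal problem. These rates are faster than ours, but a layer is frozen once it has been added. In end-to-end training all layers keep moving, and no fresh identity layer is ever appended.

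**Kernel regime.** Shah et al. (2022) give learning guarantees for a class of wide flows with one hidden layer, trained by maximum likelihood. McNamara et al. (2024) prove global convergence for an amortized forward-KL objective with a wide network. Both linearize the network around its initialization, whereas our layers have one neuron and their composition is never linearized.

**Deep residual networks.** Chaintron et al. (2026) and Gibson and Reisinger (2026) quantify how trained residual networks approach their large-depth limit. These results compare two training dynamics and do not address the optimality of either. For linear residual networks, Zhang and Peyré (2026) obtain exponential rates that are uniform in depth, under conditions that include an operator-norm bound assumed along the trajectory. Our results make no assumption on the trajectory.
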